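# Soft Guessing Allowing Errors Under Unbounded Losses: Third-Order Terms and a Phase Transition for Symbolwise Log-Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saito bounded the minimal cost of soft guessing allowing errors by a smooth Rényi entropy, for log-loss with unrestricted guesses. We extend these one-shot bounds to every loss on a finite source alphabet, including losses that take the value $+\infty$. We then evaluate the cost to within a constant factor for memoryless sources with positive dispersion and a fixed error probability in $(0,1)$. The loss is additive, normalized, and continuous on a compact set of guesses. At all but finitely many levels where the rate-distortion function is strictly decreasing, the coefficient of $\ln n$ in the logarithm of the $\rho$-th moment is $(\rho(r-1)-1)/2$. Here $r\in\{0,1,2\}$ is the rank of a conditional covariance matrix. For log-loss with symbol-by-symbol guesses we treat every level $0<D<H(X)$. Compared with unrestricted guesses, the cost is larger by a bounded factor below an explicit critical level, by order $n^{\rho/2}$ above it, and by order $(n^{1/4}/\sqrt{\ln n})^{\rho\theta}$ at it. The exponent $\theta$ is explicit and can vary continuously with the error probability.

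## I. Introduction

Massey [1] and Arikan [2] related the number of questions needed to identify a random variable to its Shannon and Rényi entropies. Arikan and Merhav [3] allowed the guess to be approximate, and Kuzuoka [4] allowed the guesser to give up. Wu and Joudeh [5] introduced soft guessing, in which a guess is a probability distribution scored by log-loss.

Saito [6] combined the last two models. For an alphabet of size $M$, distortion level $D$ and error probability $\epsilon$, his main theorem reads, in nats and with $L=\lfloor e^D\rfloor$,

$$
\frac{e^{\rho H^\epsilon_{1/(1+\rho)}(X)}}{(1+\log_2 M)^{\rho}L^{1+\rho}}\le C^\star_X(D,\rho,\epsilon)\le 1-\epsilon+\Big(\frac2L\Big)^{\rho}e^{\rho H^\epsilon_{1/(1+\rho)}(X)}. \tag{1}
$$

Saito and Joudeh [7] later found the optimal strategy, sharpened (1), and added side information. Both papers use the fact that any $L$ symbols can be covered by one guess. This fails for sequences when log-loss is applied symbol by symbol, as in [9], because every guess is then a product distribution. It also fails for the symbolwise tunable loss; the tunable loss [10] is proposed as future work in [6]. For general distortion measures, Saito and Matsushima [8] gave bounds in terms of a Rényi entropy minimized over reproductions.

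In this paper we remove the assumption on the loss and determine how the answer changes.

* Theorem 1 gives one-shot bounds for any loss and any set of guesses on a finite source alphabet. They differ by the factor $(1+\rho)^{1+\rho}$. For unrestricted log-loss the lower bound is exact, and (1) follows.
* Theorem 2 evaluates these bounds to within a constant factor for memoryless sources. It assumes a normalized continuous loss on a compact set, positive dispersion and $0<\epsilon<1$. It excludes finitely many of the levels at which the rate-distortion function is strictly decreasing. The third-order coefficient takes one of three values.
* Theorem 3 treats symbolwise log-loss for every nonuniform memoryless source, $0<\epsilon<1$ and $0<D<H(X)$. This includes the exceptional level, where the coefficient can lie between those values and a $\ln\ln n$ term can appear.

The proof of Theorem 1 adapts the greedy analysis of min-sum set cover to guessing with errors. Its constant is that of Feige, Lovász and Tetali [11] for $\rho=1$, and of Bansal, Batra, Farhadi and Tetali [12] for $\rho\ge1$. The main new work is in Theorems 2 and 3.

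The closest asymptotic result concerns fixed-length lossy compression. Refining [13], Tan [14] proved that its third-order term is $\frac12\ln n$ for finite alphabets and bounded distortion. Our results give that term for unbounded losses as well, where $0$ and $-\frac12\ln n$ also occur. As in [14], our converse controls tilted information and distortion jointly under a reversed measure. The dependence on a degeneracy condition resembles the role of singular channels in channel coding [16].

Section II collects the tools. Section III states the model and the one-shot bounds, which are proved in Section IV. Section V states the asymptotic results, which are proved in Sections VI and VII. Section VIII concludes.

## II. Preliminaries

### A. Basic Notations

Logarithms are natural. The source $X$ has a positive distribution $P$ on a set $\mathcal X$ of size $M$, and $\mathcal P(\mathcal X)$ is the probability simplex. We fix $\rho>0$ and put $\alpha=1/(1+\rho)$. The standard Gaussian distribution function and density are $\Phi$ and $\phi$, and $z_\epsilon=-\Phi^{-1}(\epsilon)$.

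Positive constants $c,C,K$ may change from line to line. They never depend on the blocklength, the guesses or the threshold $t$. Asymptotic estimates are for all sufficiently large $n$.

### B. Smooth Rényi Entropy

For $\epsilon\in[0,1)$, the smooth Rényi entropy [17] is

$$
H^\epsilon_\alpha(Z)=\frac1{1-\alpha}\ln\min\Big\{\sum_k q(k)^\alpha:\ 0\le q\le P_Z,\ \sum_kq(k)\ge1-\epsilon\Big\}.
$$

Let $Z$ take finitely many positive integer values. Write $P_Z^\epsilon$ for its law after mass $\epsilon$ has been removed from the largest values. Its *truncated moment* is

$$
\Lambda(Z)=\sum_kP^\epsilon_Z(k)k^\rho=\int_0^\infty(\Pr[Z>s]-\epsilon)^+\rho s^{\rho-1}\,ds. \tag{2}
$$

**Lemma 1** ([2], [4], [18]). If $Z$ has a nonincreasing mass function on $\{1,\dots,M\}$, then

$$
(1+\ln M)^{-\rho}e^{\rho H^\epsilon_\alpha(Z)}\le\Lambda(Z)\le e^{\rho H^\epsilon_\alpha(Z)}.
$$

### C. Probability Estimates

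We use the Berry–Esseen theorem in two forms [20]. The Gaussian approximation has error $O(n^{-1/2})$:

* uniformly over intervals, for independent real summands with bounded third moments and total variance of order $n$;
* uniformly over convex sets, for i.i.d. vectors with finite third moments and nonsingular covariance.

We also use the following standard concentration bound.

**Lemma 2.** Let $\mu_1,\dots,\mu_n$ be measures of mass at most one on $\mathbb R^k$, $k\le2$, and put $\Sigma_i=\frac12\iint(a-b)(a-b)^{\mathsf T}\mu_i(da)\mu_i(db)$. Suppose that, for some $v>0$,

$$
\sum_i\Sigma_i\succeq vI,\qquad \sum_i\iint\|a-b\|^3\mu_i(da)\mu_i(db)\le Kv .
$$

Then $\mu_1*\dots*\mu_n$ gives every unit ball mass at most $C_Kv^{-k/2}$.

*Proof.* We have $|\hat\mu_i(\xi)|^2=\iint\cos(\xi\cdot(a-b))\,\mu_i(da)\mu_i(db)$. Since $\cos t\le1-t^2/2+|t|^3/6$, it follows that $\prod_i|\hat\mu_i(\xi)|^2\le e^{-v\|\xi\|^2/2}$ for $\|\xi\|\le3/K$. Esseen's inequality [19] bounds the mass of a unit ball by $C_K\int_{\|\xi\|\le3/K}\prod_i|\hat\mu_i(\xi)|\,d\xi$. ∎

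## III. Soft Guessing Allowing Errors

### A. Problem Setup

Let $\mathcal Y$ be the set of permitted guesses and $d:\mathcal X\times\mathcal Y\to[0,\infty]$ a loss. Put

$$
B(y)=\{x:d(x,y)\le D\},\qquad A(x)=\{y:d(x,y)\le D\},
$$

and assume that every $A(x)$ is nonempty. We call $B(y)$ the *ball* of $y$.

A strategy consists of a finite list $y_1,y_2,\dots$ whose balls cover $\mathcal X$, together with probabilities $\pi_i$ of giving up just before the $i$-th guess. Let $G(x)$ be the first $i$ with $x\in B(y_i)$, and let $\sigma_i=\prod_{j\le i}(1-\pi_j)$. As in [6], the error probability and the cost are

$$
1-\sum_i\sigma_i\Pr[G(X)=i]\qquad\text{and}\qquad\sum_i\sigma_i\Pr[G(X)=i]\,i^\rho .
$$

The least cost with error probability at most $\epsilon$ is $C^\star_X(D,\rho,\epsilon)$. The model of [6], which we call *unrestricted log-loss*, has $\mathcal Y=\mathcal P(\mathcal X)$ and $d(x,y)=-\ln y(x)$.

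**Definition 1.** The *covering profile* is

$$
u(s)=\max_{0\le q\le P}\Big\{q(\mathcal X)-s\max_yq(B(y))\Big\},\qquad s\ge0. \tag{3}
$$

The *covering index* is a random variable $Z$ with $\Pr[Z>k]=u(k)$ for all integers $k\ge0$.

Each value of $u$ is the value of a linear program. The function is convex and nonincreasing, with $u(0)=1$ and $u(s)=0$ for $s\ge M$. Hence $Z$ is well defined and has a nonincreasing mass function on $\{1,\dots,M\}$. It does not depend on $\rho$ or $\epsilon$.

### B. One-Shot Upper and Lower Bounds

**Theorem 1.** For every loss as above, $\rho>0$ and $\epsilon\in[0,1)$,

$$
\Lambda(Z)\le C^\star_X(D,\rho,\epsilon)\le(1+\rho)^{1+\rho}\Lambda(Z). \tag{4}
$$

Consequently,

$$
(1+\ln M)^{-\rho}e^{\rho H^\epsilon_\alpha(Z)}\le C^\star_X(D,\rho,\epsilon)\le(1+\rho)^{1+\rho}e^{\rho H^\epsilon_\alpha(Z)}. \tag{5}
$$

For unrestricted log-loss with $P(1)\ge\dots\ge P(M)$, the index $Z$ has the law of $\lceil X/L\rceil$, and the lower bound in (4) is an equality.

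**Remark 1.** For unrestricted log-loss, Lemma 1 therefore recovers [7, Theorem 1]. It also gives (1), because

$$
L^{-\rho}\Lambda(X)\le\Lambda(\lceil X/L\rceil)\le1-\epsilon+(2/L)^\rho\Lambda(X).
$$

The optimum in this special case was already identified in [7].

## IV. Proof of Theorem 1

Fix a list. If the error probability is at most $\epsilon$, then

$$
\sum_{i>s}\sigma_i\Pr[G(X)=i]\ge(\Pr[G(X)>s]-\epsilon)^+\quad\text{for every }s.
$$

Stopping at the $(1-\epsilon)$-quantile of $G(X)$, with randomization at that step, gives equality for all $s$. Thus $C^\star_X$ is the minimum of $\Lambda(G(X))$ over lists.

### A. Lower Bound

For any $k$ guesses and any $0\le q\le P$, the uncovered probability is at least $q(\mathcal X)-k\max_yq(B(y))$. Therefore

$$
\Pr[G(X)>k]\ge u(k), \tag{6}
$$

and (2) gives $\Lambda(G(X))\ge\Lambda(Z)$.

Under unrestricted log-loss, a ball has at most $L$ points. For $kL<M$, the choice $q=\min\{P,P(kL+1)\}$ then gives $u(k)\ge\Pr[X>kL]$. The uniform distributions on consecutive groups of $L$ symbols have $G(X)=\lceil X/L\rceil$. Together with (6), this proves the last assertion of the theorem.

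### B. Upper Bound

Choose each guess so that its ball contains the largest possible uncovered probability, and put $g_k=\Pr[G(X)>k]$. Taking $q=P\,\mathbf 1\{G>k\}$ in (3) gives

$$
g_k\le u(j)+j(g_k-g_{k+1})\qquad(j,k=0,1,\dots). \tag{7}
$$

Let $a_k=(g_k-\epsilon)^+$ and $b_j=(u(j)-\epsilon)^+$. Then

$$
a_k\le b_j+j(a_k-a_{k+1}).
$$

This is immediate if $j=0$ or $a_{k+1}=0$, and it follows from (7) otherwise.

Set $k=\lfloor s\rfloor$ and $j=\lfloor s/(1+\rho)\rfloor$, and integrate against $\rho s^{\rho-1}ds$. We obtain

$$
\Lambda(G(X))\le(1+\rho)^\rho\Lambda(Z)+\frac\rho{1+\rho}\sum_{k\ge0}(a_k-a_{k+1})(k+1)^\rho .
$$

The last sum equals $\Lambda(G(X))$. Rearranging proves (4), and Lemma 1 gives (5). ∎

## V. Asymptotic Analysis

### A. Assumptions and the Rank

From now on, $\mathcal Y$ is a compact metric space, each $d(x,\cdot):\mathcal Y\to[0,\infty]$ is continuous, and $\min_yd(x,y)=0$ for every $x$. The source is $X^n\sim P^n$. A guess $y^n\in\mathcal Y^n$ succeeds if

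$$
d_n:=\sum_{i=1}^nd(x_i,y_i)\le nD .
$$

We write $C^\star_n$, $u_n$ and $Z_n$ for the cost, profile and index of this problem. We write $S_n^\star$ for the least number of balls that cover probability $1-\epsilon$, which is the optimal size of a fixed-length lossy code.

Let $R(D)=\inf\{I(X;Y):\mathbb Ed(X,Y)\le D\}$. Let $(0,D_{\max})$ be the largest interval of this form on which $R$ is strictly decreasing. Fix $D$ in it and a supporting slope $-\lambda<0$. A pair $(X,Y)$ that attains $R(D)$ is called *optimal*.

The next lemma is classical [21]. We include a proof to cover infinite values, with the convention $t^ke^{-\lambda t}=0$ at $t=\infty$.

**Lemma 3.** There is a function $\jmath:\mathcal X\to\mathbb R$ with $\mathbb E\jmath(X)=R(D)$ such that

$$
W_y(x):=P(x)e^{\jmath(x)+\lambda D-\lambda d(x,y)}
$$

has total mass at most one for every $y$. Optimal pairs exist. Their laws are exactly the measures $Q(dy)W_y(x)$, where $Q$ is a probability measure satisfying

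$$
\int W_y(x)\,Q(dy)=P(x)\ \text{ for all }x,\qquad\int\sum_xW_y(x)d(x,y)\,Q(dy)=D. \tag{8}
$$

*Proof.* The vectors $\zeta_Q(x)=\int e^{-\lambda d(x,y)}Q(dy)$ form a compact convex set that contains a positive vector. On this set, $-\mathbb E\ln\zeta_Q(X)$ has a unique minimizing vector $\zeta$, which is positive. Put $\jmath=-\ln\zeta-\lambda D$. The first-order condition in the direction of the point mass at $y$ is $\sum_xW_y(x)\le1$.

Take a pair with $\mathbb Ed<\infty$, and let $Q=P_Y$ and $Q_x(dy)=e^{-\lambda d(x,y)}Q(dy)/\zeta_Q(x)$. Then

$$
I(X;Y)+\lambda\mathbb Ed=\sum_xP(x)\,\mathrm{KL}(P_{Y|X=x}\|Q_x)-\mathbb E\ln\zeta_Q(X)\ge-\mathbb E\ln\zeta(X).
$$

Equality holds exactly when $\zeta_Q=\zeta$ and the joint law is $Q(dy)W_y(x)$. Conversely, if $\zeta_Q=\zeta$, then $W_y$ has mass one for $Q$-almost every $y$. So $Q(dy)W_y(x)$ has marginals $P$ and $Q$ and gives equality. Since $-\lambda$ is a supporting slope, $-\mathbb E\ln\zeta(X)=R(D)+\lambda D$.

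An optimal pair exists by compactness and lower semicontinuity. A pair is optimal exactly when it gives equality above and has $\mathbb Ed=D$. These conditions are (8). ∎

The function $\jmath$ is the tilted information of [13], and $V=\operatorname{Var}\jmath(X)$ is the dispersion. Put $U(x,y)=(\jmath(x),d(x,y))$.

**Definition 2.** The *rank* $r\in\{0,1,2\}$ is the minimum, over optimal pairs, of the rank of

$$
\mathbb E\big[\operatorname{Cov}(U(X,Y)\mid Y)\big].
$$

The level $D$ is *regular* if this minimum is attained by a pair for which $d(X,Y)$ is not almost surely a function of $X$.

At a regular level, $\lambda$ and $\jmath$ are unique. Indeed, if Lemma 3 held for two slopes, comparing the two densities of an optimal pair would make $d(X,Y)$ a function of $X$.

### B. General Losses

**Theorem 2.** Under the assumptions of Section V-A, all but finitely many $D\in(0,D_{\max})$ are regular. Let $D$ be regular, $V>0$, $\rho>0$ and $\epsilon\in(0,1)$, and define

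$$
\ln N_n=nR(D)+\sqrt{nV}\,z_\epsilon+\frac{r-1}2\ln n .
$$

Then

$$
\begin{aligned}
\ln C^\star_n&=\rho\ln N_n-\tfrac12\ln n+O(1),\\
\ln C^\star_n&=\rho H^\epsilon_\alpha(Z_n)+O(1),\\
\ln S^\star_n&=\ln N_n+O(1).
\end{aligned} \tag{9}
$$

**Remark 2.** If $d$ is finite and $V>0$, then $D$ is regular and $r=2$. To see this, note that every $W_y$ has full support. Suppose that $a\jmath(x)+bd(x,y)=c(y)$ for all $x$ and almost all $y$, with $(a,b)\ne0$. If $b=0$, then $V=0$. If $b\ne0$, then $W_y(x)$ factorizes and $R(D)=0$, which is impossible for $D<D_{\max}$. The same factorization follows if $d(X,Y)$ is a function of $X$. For finite $\mathcal Y$, the last line of (9) is then the positive-dispersion case of [14].

**Remark 3.** The tunable loss $d(x,y)=\frac a{a-1}\big(1-y(x)^{1-1/a}\big)$ on $\mathcal Y=\mathcal P(\mathcal X)$ satisfies the assumptions of Section V-A for every $a>0$, with log-loss at $a=1$. For $a>1$ it is finite, so Remark 2 applies.

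### C. Symbolwise Log-Loss

Let $\mathcal Y=\mathcal P(\mathcal X)$ and $d(x,y)=-\ln y(x)$, so that the guesses are the product distributions on $\mathcal X^n$. Put $\imath(x)=-\ln P(x)$, $H=\mathbb E\imath(X)$ and $V=\operatorname{Var}\imath(X)$.

A *class* is a maximal set of equiprobable letters, and $m(x)$ is the size of the class of $x$. Define

$$
D_c=\mathbb E\ln m(X)=H(X\mid\imath(X)),
$$

$$
\beta=\frac{\operatorname{Cov}(\imath(X),\ln m(X))}V,\qquad\omega=\sqrt{\operatorname{Var}\ln m(X)-\beta^2V},\qquad\theta=\Pr\big[\beta\sqrt V z_\epsilon+\omega\xi<0\big],
$$

where $\xi$ is standard Gaussian. The value $\omega=0$ is allowed.

**Theorem 3.** Let $P$ be nonuniform, $0<D<H$, $\rho>0$ and $\epsilon\in(0,1)$. For symbolwise log-loss, (9) holds with

$$
\ln N_n=n(H-D)+\sqrt{nV}\,z_\epsilon-\tfrac12\ln n+\gamma_n,
$$

where

$$
\gamma_n=\begin{cases}0,&D<D_c,\\[2pt] \theta\big(\frac14\ln n-\frac12\ln\ln n\big),&D=D_c,\\[2pt] \frac12\ln n,&D>D_c.\end{cases}
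$$

**Remark 4.** With unrestricted guesses on $\mathcal X^n$, the cost has the same expansion with $\gamma_n=0$. The upper bound is [6, Theorem 2]. For the lower bound, let $\imath_n=\sum_i\imath(x_i)$. A ball has at most $e^{nD}$ points, so the choice $q=P^n\mathbf 1\{\imath_n>t\}$ gives

$$
u(e^{t-nD}/\sqrt n)\ge\Pr[\imath_n>t]-n^{-1/2}.
$$

For $t=nH+\sqrt{nV}z_\epsilon-K$ with $K$ large, the right side exceeds $\epsilon+n^{-1/2}$, and (2) and (4) apply. Hence the restriction to product guesses multiplies the cost by a factor of exact order $e^{\rho\gamma_n}$.

**Remark 5.** Theorem 3 also applies to blocks of $k$ letters, with $n$ a multiple of $k$. The critical level per letter is then

$$
H-\frac{H(\imath_k(X^k))}k\ \ge\ H-\frac{M\ln(k+1)}k .
$$

So for every $0<D<H$, guesses that factor over blocks of some fixed length attain the unrestricted optimum to within a constant factor.

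**Remark 6.** For $P=(4,2,2,1)/9$ we have $D_c=\frac49\ln2$, $\beta\sqrt V=\frac29\ln 2$ and $\omega=\frac49\ln2$. Thus $\theta=\Phi(\frac12\Phi^{-1}(\epsilon))$, which takes every value in $(0,1)$.

### D. Reduction to the Covering Profile

A finite measure $\nu$ on the guesses *covers* $x$ if $\nu(A(x))\ge1$. If $\nu$ has mass at most $s$, then $\sum_xq(x)\nu(A(x))\le s\max_yq(B(y))$. By (3),

$$
u(s)\le\Pr[\nu\text{ does not cover }X]. \tag{10}
$$

Both theorems are proved by verifying the hypothesis of the next lemma.

**Lemma 4.** Let $\epsilon\in(0,1)$, $a>0$, and let $N_n$ grow exponentially. Suppose that for each fixed $b$, uniformly in $|w|\le b\ln n$,

$$
u_n(N_ne^w)=\epsilon-\frac{aw}{\sqrt n}+O(n^{-1/2}). \tag{11}
$$

Then (9) holds.

*Proof.* Write $N=N_n$, and choose $K$ such that

$$
u_n(Ne^{-K})\ge\epsilon+n^{-1/2},\qquad u_n(Ne^K/2)\le\epsilon-n^{-1/2}. \tag{12}
$$

For $s\ge1$ we have $u_n(s)\le\Pr[Z_n>s]\le u_n(s/2)$. By (2), $\Lambda(Z_n)\ge cN^\rho/\sqrt n$.

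The truncated law $P^\epsilon_{Z_n}$ has no mass above $Ne^K$. Let $J=\lceil(\ln n)/(2\rho)\rceil$. For $0\le j<J$, its mass in $(Ne^{K-j-1},Ne^{K-j}]$ is at most $C(j+1)/\sqrt n$, by (11). Hölder's inequality on these intervals and on $[1,Ne^{K-J}]$ gives

$$
\sum_kP^\epsilon_{Z_n}(k)^\alpha\le\sum_{j<J}(Ne^{K-j})^{1-\alpha}\Big(\frac{C(j+1)}{\sqrt n}\Big)^\alpha+(Ne^{K-J})^{1-\alpha}\le CN^{1-\alpha}n^{-\alpha/2}.
$$

Thus $e^{\rho H^\epsilon_\alpha(Z_n)}\le CN^\rho/\sqrt n$. Theorem 1 and Lemma 1 now give the first two lines of (9).

By (6) and (12), $S_n^\star\ge Ne^{-K}$. For the other direction, use the greedy list of Section IV-B. It satisfies

$$
k^\rho(g_k-\epsilon)^+\le\Lambda(G(X^n))\le CN^\rho/\sqrt n,
$$

so $g_{\lceil N\rceil}\le\epsilon+C/\sqrt n$. Put $j=\lceil Ne^K\rceil$ and $\epsilon'=\epsilon-n^{-1/2}$. Then (7) and (12) give $g_{k+1}-\epsilon'\le(1-1/j)(g_k-\epsilon')$. After $O(j)$ further steps, $g_k\le\epsilon$. ∎

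## VI. Proof of Theorem 2

Write $\jmath_n=\sum_i\jmath(x_i)$, and let $T$ be the type of $x^n$.

### A. Exceptional Levels

If $D$ is not regular, some optimal pair has $d(X,Y)=f(X)$ almost surely. Let $Q=P_Y$ and $\mathcal S(y)=\{x:d(x,y)<\infty\}$. For $Q$-almost every $y$, we have $d(x,y)=f(x)$ on $\mathcal S(y)$.

Let $\mathcal F$ be the family of sets that $\mathcal S(Y)$ equals with positive probability. Reweight $Q$ so that $\mathcal S(Y)$ has a given law $w$ on $\mathcal F$. This changes $\zeta_Q(x)$ into $e^{-\lambda f(x)}w\{\mathcal S:x\in\mathcal S\}$. Since $\zeta$ is minimizing and $\mathbb Ef(X)=D$,

$$
R(D)=\min_w\ \mathbb E\big[-\ln w\{\mathcal S:X\in\mathcal S\}\big].
$$

For the given source, the right side depends only on $\mathcal F$, and there are finitely many such families. As $R$ is injective on $(0,D_{\max})$, only finitely many levels are not regular.

### B. Converse

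We claim that for some $\eta>0$, the set $\mathcal T=\{x^n:\|T-P\|_\infty\le\eta\}$ satisfies

$$
P^n\big(B(y^n)\cap\mathcal T\cap\{\jmath_n>t\}\big)\le Ce^{-t}n^{-r/2}\qquad\text{for all }y^n\text{ and }t. \tag{13}
$$

Put $W=W_{y_1}\times\dots\times W_{y_n}$. On $B(y^n)$,

$$
P^n(x^n)=W(x^n)\,e^{-\jmath_n-\lambda(nD-d_n)}. \tag{14}
$$

This proves (13) if $r=0$.

Suppose that $r\ge1$. Let $\Sigma(y)$ be the matrix of Lemma 2 for the image of $W_y$ under $U(\cdot,y)$. The functions $t^ke^{-\lambda t}$ are continuous on $[0,\infty]$. Hence $\Sigma(y)$ and the integrands in (8) are continuous, and the third moments in Lemma 2 are bounded in $y$.

For a probability measure $Q$ on $\mathcal Y$, let $f_1(Q)$ be the $r$-th largest eigenvalue of $\int\Sigma\,dQ$. Let $f_2(Q)$ be the largest absolute violation of the equations (8). If $f_2(Q)=0$, then $Q$ defines an optimal pair, so $f_1(Q)>0$ by the definition of $r$. Both functions are continuous on a weakly compact set. Therefore $\max\{f_1,f_2\}\ge2\eta$ for some $\eta>0$. Apply this to the empirical distribution $Q$ of $y^n$.

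*Case $f_1(Q)\ge2\eta$.* Project $U$ onto the span of the top $r$ eigenvectors. By Lemma 2, the event that $(\jmath_n,d_n)$ lies in a given unit square has $W$-mass at most $Cn^{-r/2}$. Summing (14) over unit squares bounds the left side of (13) by

$$
Cn^{-r/2}\sum_{i,j\ge0}e^{-t-i-\lambda j}.
$$

*Case $f_2(Q)\ge2\eta$.* Complete each $W_{y_i}$ to a probability measure by adding a dummy letter of loss zero. The letter counts and $d_n$ are then sums of independent variables, with variances $O(n)$. Their means are $n$ times the left sides of (8). On $\mathcal T\cap\{nD-n\eta\le d_n\le nD\}$, one of these sums is at least $n\eta$ from its mean. By Chebyshev's inequality, this set has $W$-mass $O(1/n)$. On the rest of $B(y^n)\cap\mathcal T$, we have $e^{-\lambda(nD-d_n)}\le e^{-\lambda\eta n}$. Since $r\le2$, (13) follows from (14).

Now take $q=P^n\mathbf 1\{x^n\in\mathcal T,\ \jmath_n>t\}$ in (3). As $P^n(\mathcal T^c)=O(1/n)$,

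$$
u_n\big(e^tn^{(r-1)/2}\big)\ge\Pr[\jmath_n>t]-C/\sqrt n. \tag{15}
$$

### C. Achievability

Take an optimal pair of rank $r$ for which $d(X,Y)$ is not a function of $X$, and let $Q=P_Y$. Put $\delta=\sqrt n\,\|T-P\|_\infty$.

*Step 1: a distortion window.* This step is the tilting estimate of Yang and Zhang [15]. Let

$$
\psi_T(s)=\sum_xT(x)\ln\int e^{-sd(x,y)}Q(dy),
$$

which is smooth for $s>0$. We have $\psi_P'(\lambda)=-D$ and $\psi_P''(\lambda)=\mathbb E\operatorname{Var}(d(X,Y)\mid X)>0$. By the implicit function theorem, each $T$ in a fixed neighborhood of $P$ has an $s=\lambda+O(\|T-P\|_\infty)$ with $\psi_T'(s)=-D$ and $\psi_T''(s)\ge c$.

Under $Q^n$ tilted by $e^{-sd_n}$, the sum $d_n$ has mean $nD$ and variance of order $n$, and its terms have bounded third moments. By Berry–Esseen, it lies in $[nD-K,nD]$ with probability at least $n^{-1/2}$, if $K$ is large. Convexity gives

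$$
\psi_T(s)+sD\ge\psi_T(\lambda)+\lambda D+(\psi_T'(\lambda)+D)(s-\lambda)\ge-\frac{\jmath_n+C_0\delta^2}n
$$

for some constant $C_0$. Undoing the tilt, we get

$$
Q^n\{y^n:nD-K\le d_n\le nD\}\ge c\,n^{-1/2}e^{-\jmath_n-C_0\delta^2}. \tag{16}
$$

*Step 2: restricting the guesses.* Let $\Pi$ be the orthogonal projection onto the kernel of $\mathbb E\operatorname{Cov}(U\mid Y)$, which has dimension $2-r$. There is a function $F$ such that, for $Q$-almost every $y$,

$$
\Pi U(x,y)=F(y)\quad\text{whenever }d(x,y)<\infty.
$$

The matrix $\operatorname{Cov}U$ is nonsingular, because $V>0$ and $d(X,Y)$ is not a function of $X$. So $F(Y)$ has nonsingular covariance on the kernel, and it has finite third moments. For integers $\ell$, put

$$
E_\ell=\Big\{y^n:\Big\|\sum_iF(y_i)-\Pi(\ell,nD)\Big\|\le K+1\Big\}.
$$

Then $Q^n(E_\ell)\le Cn^{-(2-r)/2}$. This follows from Lemma 2 if $r<2$ and is trivial if $r=2$. If $\ell=\lfloor\jmath_n\rfloor$, almost every $y^n$ counted in (16) belongs to $E_\ell$.

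*Step 3: the covering measure.* Define

$$
\nu=C_1\sqrt n\sum_{\ell\le t}e^{(\ell+t)/2}\,Q^n|_{E_\ell}.
$$

Its mass is at most $Ce^tn^{(r-1)/2}$. Suppose that $T$ is in the neighborhood of Step 1 and $\jmath_n\le t$. For a large constant $C_1$, (16) gives

$$
\nu(A(x^n))\ge e^{(t-\jmath_n)/2-C_0\delta^2}.
$$

So $\nu$ covers such an $x^n$ whenever $\jmath_n+2C_0\delta^2\le t$.

To remove the term $\delta^2$, split the sample into two halves. If $\delta\ge k$, some letter count in one half deviates from its mean by at least $k\sqrt n/2$. By Hoeffding's inequality, this has probability at most $Ce^{-k^2/2}$. Conditioning on that half and applying Lemma 2 to the other, we obtain

$$
\Pr[t-2C_0\delta^2<\jmath_n\le t]\le\sum_{k\ge0}Ce^{-k^2/2}\,\frac{(k+1)^2}{\sqrt n}\le\frac C{\sqrt n}.
$$

Types outside the neighborhood have probability $O(1/n)$. By (10),

$$
u_n\big(Ce^tn^{(r-1)/2}\big)\le\Pr[\jmath_n>t]+C/\sqrt n. \tag{17}
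$$

Finally, (15), (17) and Berry–Esseen give, uniformly in $t$,

$$
u_n\big(e^tn^{(r-1)/2}\big)=1-\Phi\Big(\frac{t-nR(D)}{\sqrt{nV}}\Big)+O(n^{-1/2}).
$$

This implies (11) with $a=\phi(z_\epsilon)/\sqrt V$. Since $R(D)>0$, Lemma 4 applies. ∎

## VII. Proof of Theorem 3

### A. Noncritical Levels

For log-loss, $R(D)=H-D$ [9]. Thus $\lambda=1$, $\zeta=P$, $\jmath=\imath-D$ and $W_y=y$. The optimal pairs are those with $P_{X|Y=y}=y$ and $H(X|Y)=D$.

Suppose that $D<D_c$. With probability $D/D_c$, let $Y$ be the uniform distribution on the class of $X$. Otherwise let $Y$ be the point mass at $X$. This pair is optimal and $U$ is a function of $Y$, so $r=0$.

Suppose that $D>D_c$. A pair of rank zero would make $\imath(X)$ a function of $Y$, which forces $D=H(X|Y)\le D_c$. So $r\ge1$. Let $Y=P$ with probability $D/H$, and let $Y$ be the point mass at $X$ otherwise. This pair is optimal and has rank one, so $r=1$.

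In neither construction is $d(X,Y)$ a function of $X$. Both ranges are therefore regular, and Theorem 2 applies.

For the rest of the proof, $D=D_c>0$. Define

$$
\mu_n=\sum_i\ln m(x_i),\qquad\Delta=nD-\mu_n,\qquad\kappa(\Delta)=\sqrt{1+\frac{\Delta^+}{\ln n}},\qquad\tau=\imath_n+\ln\kappa(\Delta).
$$

Here $\Delta$ is the loss budget left after guessing uniformly within the correct class in every coordinate. We show that spending it costs a factor $\kappa(\Delta)$ in the number of guesses.

### B. Converse at the Critical Level

We claim that the ball $B$ of every product guess $\hat P=y_1\times\dots\times y_n$ satisfies

$$
P^n(B\cap\{\tau>t\})\le Ce^{nD-t}. \tag{18}
$$

Let $p_i$ be the mass of $y_i$ outside its heaviest class, and put $v=1+\sum_ip_i$. Distinct classes have distinct values of $\imath$, so $\operatorname{Var}_{y_i}\imath\ge cp_i$. Since $\imath$ is bounded, Lemma 2 shows that $\imath_n$ falls in any unit interval with $\hat P$-probability at most $C/\sqrt v$. (This is trivial if $v\le2$.) As $\hat P\ge e^{-nD}$ on $B$, summing over unit intervals gives

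$$
P^n(B\cap\{\imath_n>t\})\le Ce^{nD-t}/\sqrt v\qquad\text{for all }t. \tag{19}
$$

Next let $s=1/\ln n$. For $j\ge0$,

$$
\begin{aligned}
\#\{x^n\in B:\Delta\ge j\ln n\}&\le\sum_{x^n}\big(e^{nD}\hat P(x^n)\big)^{1-s}e^{s\Delta-j}\\
&=e^{nD-j}\prod_i\sum_xy_i(x)^{1-s}m(x)^{-s}.
\end{aligned}
$$

By concavity, a class of $y_i$-mass $p$ contributes at most $p^{1-s}$ to the $i$-th factor. That factor is therefore at most $1+Mp_i^{1-s}$. Considering $p\ge1/n$ and $p<1/n$ separately gives $p^{1-s}\le e(p+1/n)$. Hence

$$
\#\{x^n\in B:\Delta\ge j\ln n\}\le e^{nD-j+eMv}. \tag{20}
$$

Put $j_0=\lceil2eMv\rceil$. Sequences with $\Delta<j_0\ln n$ have $\kappa\le C\sqrt v$. For them, $\tau>t$ implies $\imath_n>t-\ln(C\sqrt v)$. By (19), they contribute at most $Ce^{nD-t}$ to (18).

For $j\ge j_0$, (20) shows that $B$ contains at most $e^{nD-j/2}$ sequences with $j\le\Delta/\ln n<j+1$. Each of them with $\tau>t$ has probability at most $e^{-t}\sqrt{j+2}$. Summing over $j$ proves (18).

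Taking $q=P^n\mathbf 1\{\tau>t\}$ in (3), we conclude that

$$
u_n(e^{t-nD}/\sqrt n)\ge\Pr[\tau>t]-C/\sqrt n. \tag{21}
$$

### C. Achievability at the Critical Level

A *cell* is the set of sequences with a prescribed number of letters from each class. The quantities $\imath_n$, $\mu_n$, $\Delta$ and $\tau$ are constant on a cell. Call a cell *typical* if all its class counts are within $\sqrt n\ln n$ of their means. Typical cells have $|\Delta|=O(\sqrt n\ln n)$, and the other cells have total probability $O(1/n)$.

We show that for each typical cell, some ball contains at least $ce^{nD}/\kappa(\Delta)$ of its points. Fix a sequence $x^n$ in the cell.

*Case $\Delta<3$.* Start with the point masses at $x_1,\dots,x_n$. Replace them one at a time by the uniform distributions on their classes, as long as the sum of $\ln m(x_i)$ over the replaced coordinates stays at most $nD$. The final sum is at least $nD-\max\{3,\ln M\}$. The support of the resulting guess lies in both its ball and the cell, and it has at least $ce^{nD}$ points.

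*Case $\Delta\ge3$.* Put $j=\lceil4\Delta/\ln n\rceil$, so that $j\le4\kappa(\Delta)^2$ and $j=O(\sqrt n)$. Let $f(k)=k\,h(j/k)$, where $h$ is the binary entropy. For large $n$ we have $f(2j)=2j\ln2\le\Delta$. For $k\ge2j$,

$$
0<f'(k)=\ln\frac k{k-j}\le\ln2,\qquad f(k)\ge j\ln(k/j).
$$

Let $k\ge2j$ be the largest integer with $f(k)\le\Delta$. Then $f(k)>\Delta-\ln2$ and $k\le jn^{1/4}=O(n^{3/4})$.

Fix two distinct classes, which exist because $P$ is nonuniform. By typicality, we can select $k-j$ coordinates where $x^n$ is in the first class and $j$ where it is in the second. On each of these $k$ coordinates, spread mass $1-j/k$ uniformly over the first class and mass $j/k$ uniformly over the second. On every other coordinate, use the uniform distribution on the class of $x_i$.

The selected classes can be arranged in $\binom kj$ ways, and each arrangement gives $e^{\mu_n}$ sequences of the cell. All of them have loss $\mu_n+f(k)\le nD$. The standard bound $\binom kj\ge e^{f(k)}/\sqrt{8j}$ shows that their number is at least $ce^{nD}/\kappa(\Delta)$, as required.

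Permutations of coordinates, together with permutations within classes in each coordinate, act transitively on a cell $\mathcal C$. They map product guesses to product guesses. Averaging our guess over this group and rescaling gives a measure of mass at most $C\kappa(\Delta)|\mathcal C|e^{-nD}$ that covers $\mathcal C$.

Add these measures over all typical cells with $\tau\le t$. Since $\kappa(\Delta)=P^n(x^n)e^\tau$, (10) gives

$$
u_n\big(Ce^{-nD}\,\mathbb E[e^\tau\mathbf 1\{\tau\le t\}]\big)\le\Pr[\tau>t]+O(1/n). \tag{22}
$$

### D. The Distribution of $\tau$

Put $\ell_n=\frac14\ln n-\frac12\ln\ln n$ and $t_n=nH+\sqrt{nV}z_\epsilon+\theta\ell_n$. We claim that for each fixed $b$, uniformly in $|w|\le b\ln n$,

$$
\Pr[\tau>t_n+w]=\epsilon-\frac{\phi(z_\epsilon)\,w}{\sqrt{nV}}+O(n^{-1/2}). \tag{23}
$$

In the $(\imath_n,\Delta)$ plane, the event $\{\tau>t\}$ is the disjoint union of its parts with $\Delta\le0$ and with $\Delta>0$. Both parts are convex, because $\ln\kappa$ is concave on $(0,\infty)$. By Berry–Esseen, we may replace $(\imath_n,\Delta)$ by a Gaussian vector with the same mean and covariance, at a cost of $O(n^{-1/2})$. If $\omega=0$, the vector lies on a line and the one-dimensional theorem suffices.

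With independent standard Gaussians $\xi_1,\xi_2$, write this vector as

$$
\imath_n=nH+\sqrt{nV}z_\epsilon+\chi,\qquad\Delta=\Delta_0-\beta\chi,
$$

where

$$
\chi=\sqrt{nV}(\xi_1-z_\epsilon),\qquad\Delta_0=-\sqrt n\,(\beta\sqrt Vz_\epsilon+\omega\xi_2).
$$

The event in (23) becomes $\chi+\ln\kappa(\Delta_0-\beta\chi)>\theta\ell_n+w$.

The function $\ln\kappa$ has Lipschitz constant $1/(2\ln n)$, so the left side is increasing in $\chi$ for large $n$. We may discard the event $|\xi_2|>n$, and then $\ln\kappa(\Delta_0)=O(\ln n)$. By the Lipschitz bound, the event is $\{\chi>\chi^*\}$ for some

$$
\chi^*=\theta\ell_n+w-\ln\kappa(\Delta_0)+O(1).
$$

By Taylor's theorem, its probability given $\xi_2$ is

$$
\epsilon-\frac{\phi(z_\epsilon)}{\sqrt{nV}}\big(\theta\ell_n+w-\ln\kappa(\Delta_0)\big)+O(n^{-1/2}). \tag{24}
$$

If $\Delta_0\le0$, then $\ln\kappa(\Delta_0)=0$. The event $\Delta_0>0$ has probability $\theta$, and on it

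$$
\ln\kappa(\Delta_0)=\ell_n+\tfrac12\ln\Big(\frac{\ln n}{\sqrt n}+\frac{\Delta_0}{\sqrt n}\Big).
$$

The law of $\Delta_0/\sqrt n$ is a fixed Gaussian or a point mass, so the last term has bounded expectation on this event. Thus $\mathbb E\ln\kappa(\Delta_0)=\theta\ell_n+O(1)$, and averaging (24) proves (23).

Now return to the original variables and let $t=t_n+O(\ln n)$. By (23), each unit interval within $\ln n+1$ of $t$ contains $\tau$ with probability $O(n^{-1/2})$. Values of $\tau$ below $t-\ln n$ contribute at most $e^t/n$ to the expectation in (22). Therefore

$$
\mathbb E[e^\tau\mathbf 1\{\tau\le t\}]\le Ce^t/\sqrt n .
$$

Combining (21), (22) and (23) gives (11) with $N_n=e^{t_n-nD}/\sqrt n$. Lemma 4 completes the proof. ∎

## VIII. Concluding Remark

For every loss on a finite source alphabet, the cost of guessing allowing errors is bounded on both sides by the smooth Rényi entropy of the covering index. Under the hypotheses of Theorem 2 or Theorem 3, this entropy determines the cost to within a constant factor. Two questions remain.

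*1) Exceptional levels.* We have resolved a nonregular level only for log-loss. Its $\ln\ln n$ term comes from guesses close to the boundary of the simplex, so other unbounded losses may behave differently.

*2) Other regimes.* Theorem 1 includes $\epsilon=0$, but our asymptotic theorems need $0<\epsilon<1$ and $V>0$. We have not determined how the rank enters outside this range.
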